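# On a short convergence proof for an iteratively reweighted linesearch based algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short, self-contained proof of the convergence theorem of Bonettini, Pezzi, Prato and Rebegoldi for their algorithm IR-VMILA. The objective function $f$ is coercive and is the sum of a smooth term, a convex term, and smooth concave nondecreasing functions of convex ones. The theorem states that the iterates have finite length and converge to a stationary point, provided that the algorithmic parameters range in compact sets and $f(z)+\sigma^2/2$ is a Kurdyka–Łojasiewicz function. We reduce the algorithm to two inequalities that contain no subgradients. A proximal point of $f$ itself then allows us to apply the Kurdyka–Łojasiewicz inequality exactly at the current function value. The only rule of subdifferential calculus required is Fermat's.

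**Keywords:** nonsmooth nonconvex optimization, iteratively reweighted methods, linesearch, Kurdyka–Łojasiewicz property

## 1. Introduction

Many regularized inverse problems in imaging take the form

$$
\min_{x\in\mathbb R^n} f(x)\equiv f_0(x)+f_1(x),\qquad f_1=\sum_{j=1}^J\phi_j\circ\psi_j+\chi, \tag{1}
$$

where $f_0$ is smooth, $\psi_j$ and $\chi$ are convex, and $\phi_j$ is smooth, concave and nondecreasing. Iteratively reweighted methods [2, 3] deal with the nonconvexity of $f_1$ by replacing each $\phi_j$ with its tangent line at the current iterate. The algorithm IR-VMILA of Bonettini, Pezzi, Prato and Rebegoldi [1] applies a bounded number of inexact variable metric forward–backward steps, with a linesearch, to each resulting subproblem.

Under the assumptions recalled in section 3, which include a Kurdyka–Łojasiewicz (KL) condition, the iterates have finite length and converge to a stationary point [1, theorem 1]. The difficulty is that the inexactness criterion gives no bound on the subgradients at the iterates, so the standard KL argument [4, 5] does not apply directly. The proof in [1] therefore works at the exact proximal–gradient point of the subproblem. It transfers a subgradient from the subproblem to $f$ by a nonsmooth chain rule, and then compares the function values at several different points.

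### 1.1. Contribution

We prove the same theorem, under the same assumptions, by a shorter argument. Let $s_k^2=f(x^{(k)})-f(x^{(k+1)})$. All that we need from the algorithm is a constant $M$ such that

$$
\|x^{(k+1)}-x^{(k)}\|\le Ms_k,\qquad f(x^{(k)})\le f(z)+M\|z-x^{(k)}\|^2+Ms_k^2\quad\forall z\in\mathbb R^n .
$$

The second inequality plays three roles.

* In the limit, it shows that limit points are stationary. The closedness of the subdifferential [1, lemma 1] is not needed.
* It controls the proximal point of $f$ at $x^{(k)}$, where Fermat's rule gives a small subgradient of $f$. This replaces the sum and chain rules and the estimates at the exact proximal–gradient point [1, lemmas 2, 3, 6, 9 and 11].
* It allows us to lift this proximal point to a point where $F(z,\sigma)=f(z)+\sigma^2/2$ *equals* $f(x^{(k)})$. The KL inequality then bounds each step by a telescoping term, with no recursion between consecutive steps.

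The KL inequality is used around a single point, so its uniformized version and the study of the limit set [1, lemmas 4 and 10] are also avoided. No lemma of [1], or of the papers on which it builds, is used. The proof also shows that the local Lipschitz continuity of $\chi$ and the final comparison step of the algorithm can both be dropped.

### 1.2. Related work

The function $F$ was used in [6] to absorb the error in the proximal step, and that approach was developed into an abstract scheme with six conditions in [7]. The proof in [1] follows [6]. Our linesearch estimate is the classical one, see [8], and we include its proof.

Drusvyatskiy, Ioffe and Lewis [9] showed that a small decrease of a Taylor-like model yields a nearly stationary point close to the iterate. The proximal point of the objective plays this role in [10]. Our second inequality says that zero is an approximate subgradient, of the kind used for weakly convex functions by Atenas, Sagastizábal, Silva and Solodov [11].

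The work closest to ours is that of Xu, Li and Pong [12]. They prove a general KL convergence theorem for weakly convex functions from bounds on such approximate subgradients. Their tools include a nearby point given by a Brøndsted–Rockafellar relation, the lifted functions $f(z)+|\sigma|^p$ and the uniformized KL inequality. Their framework allows approximate descent and vanishing steplengths, which we do not consider. To use it for (1), one would still need estimates like our lemmas 1 and 2, as well as a localization, since $f$ need not be globally weakly convex. Here the whole KL part consists of lemma 3 and the proof of theorem 1.

The final telescoping and trapping argument is that of Łojasiewicz, in the discrete form of Absil, Mahony and Andrews [13]. Our contribution is the reduction of IR-VMILA to this elementary situation.

### 1.3. Paper organization

Section 2 collects the definitions and the standard facts that we use. In section 3 we recall the problem (3.1) and the algorithm (3.2), and then prove the theorem (3.3). Section 4 contains some final comments.

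## 2. Preliminaries

### 2.1. Notations

We write $\|\cdot\|$ for the Euclidean norm and $\|x\|_D^2=\langle x,Dx\rangle$ for a symmetric positive definite matrix $D$. The identity matrix is $\mathcal I_n$, and $\preceq$ is the Loewner order. For a function $G$ with values in $\mathbb R\cup\{+\infty\}$, we denote by $\operatorname{dom}(G)$ the set where it is finite and by $\partial G$ its limiting subdifferential [14, definition 8.3]. A point $u$ is *stationary* for $G$ if $0\in\partial G(u)$.

### 2.2. Basic tools

**Definition 1** [5, definition 3]. A proper, lower semicontinuous function $G$ satisfies the KL inequality at $u^*\in\operatorname{dom}(\partial G)$ if there are $\nu>0$, a neighbourhood $U$ of $u^*$ and a continuous concave function $\xi:[0,\nu)\to[0,+\infty)$, of class $C^1$ on $(0,\nu)$, with $\xi(0)=0$ and $\xi'>0$, such that

$$
\xi'\big(G(u)-G(u^*)\big)\operatorname{dist}(0,\partial G(u))\ge1 \tag{2}
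$$

for all $u\in U$ with $0<G(u)-G(u^*)<\nu$. We call $G$ a *KL function* if this holds at every $u^*\in\operatorname{dom}(\partial G)$.

We use three textbook facts. The first is *Fermat's rule*: if $G$ is proper and $p$ is differentiable, then

$$
u\in\operatorname{argmin}(G+p)\quad\Longrightarrow\quad-\nabla p(u)\in\partial G(u). \tag{3}
$$

Indeed, $G(z)-G(u)\ge p(u)-p(z)=\langle-\nabla p(u),z-u\rangle+o(\|z-u\|)$. The second is the *descent lemma*: if $\nabla p$ is $L$-Lipschitz continuous on a convex set containing $x$ and $z$, then

$$
|p(z)-p(x)-\langle\nabla p(x),z-x\rangle|\le\tfrac L2\|z-x\|^2. \tag{4}
$$

The third is that a finite convex function on $\mathbb R^n$ is Lipschitz continuous on bounded sets.

## 3. The algorithm and its convergence analysis

### 3.1. Problem formulation

**Assumption 1.** The functions in (1) satisfy the following conditions.

(i) The function $f_0$ has an $L$-Lipschitz continuous gradient, $L>0$, on an open set containing the closure of $\operatorname{dom}(\chi)$.

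(ii) Each $\psi_j:\mathbb R^n\to\mathbb R$ is convex. Each $\phi_j$ is concave and nondecreasing, and has a locally Lipschitz continuous derivative on an open set containing $\psi_j(\mathbb R^n)$. The function $\chi$ is proper, convex and lower semicontinuous.

(iii) The function $f$ is coercive.

This is [1, assumption 1] without the local Lipschitz continuity of $\chi$ on its domain. As usual, $f=+\infty$ outside $\operatorname{dom}(\chi)$. Thus $f$ is lower semicontinuous and, by (iii), it has compact sublevel sets and is bounded from below.

### 3.2. The algorithm

Given $x^{(k)}\in\operatorname{dom}(\chi)$, put $t_j^{(k)}=\psi_j(x^{(k)})$ and

$$
\ell^{(k)}=\sum_{j=1}^J\phi_j'(t_j^{(k)})\,\psi_j+\chi,\qquad g^{(k)}=f_0+\ell^{(k)}-\ell^{(k)}(x^{(k)})+f_1(x^{(k)}).
$$

The function $\ell^{(k)}$ is convex, because $\phi_j'\ge0$. For $z\in\operatorname{dom}(\chi)$ we have

$$
g^{(k)}(z)-f(z)=\sum_{j=1}^J\Big[\phi_j(t_j^{(k)})+\phi_j'(t_j^{(k)})\big(\psi_j(z)-t_j^{(k)}\big)-\phi_j(\psi_j(z))\Big]. \tag{5}
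$$

Hence $g^{(k)}(x^{(k)})=f(x^{(k)})$ and, by concavity, $g^{(k)}\ge f$. At the inner iterate $\tilde x^{(k,i)}$, define for $\gamma\in[0,1]$

$$
h_\gamma^{(k,i)}(z)=\langle\nabla f_0(\tilde x^{(k,i)}),z-\tilde x^{(k,i)}\rangle+\frac{\gamma}{2\alpha_{k,i}}\|z-\tilde x^{(k,i)}\|_{D_{k,i}}^2+\ell^{(k)}(z)-\ell^{(k)}(\tilde x^{(k,i)}).
$$

The function $h^{(k,i)}:=h_1^{(k,i)}$ is lower semicontinuous, strongly convex and zero at $\tilde x^{(k,i)}$. Therefore

$$
\Delta_{k,i}:=-\min h^{(k,i)}\in[0,+\infty).
$$

**Algorithm 1** (IR-VMILA [1]). Choose $x^{(0)}\in\operatorname{dom}(\chi)$, $\beta,\delta\in(0,1)$, $\gamma\in[0,1]$ and $\tau\ge0$. For $k=0,1,\dots$, perform the following steps.

* STEP 1. Form $\ell^{(k)}$ and $g^{(k)}$.
* STEP 2. Set $\tilde x^{(k,0)}=x^{(k)}$ and choose an integer $I_k$.
* STEP 3. For $i=0,\dots,I_k-1$, choose $\alpha_{k,i}>0$ and a symmetric positive definite matrix $D_{k,i}$, and find $\tilde y^{(k,i)}\in\operatorname{dom}(\chi)$ with
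$$
h^{(k,i)}(\tilde y^{(k,i)})-\min h^{(k,i)}\le-\tfrac\tau2\,h^{(k,i)}(\tilde y^{(k,i)}). \tag{6}
$$
Set $d^{(k,i)}=\tilde y^{(k,i)}-\tilde x^{(k,i)}$ and $\tilde x^{(k,i+1)}=\tilde x^{(k,i)}+\lambda_{k,i}d^{(k,i)}$, where $\lambda_{k,i}$ is the largest $\lambda\in\{1,\delta,\delta^2,\dots\}$ such that
$$
g^{(k)}(\tilde x^{(k,i)}+\lambda d^{(k,i)})\le g^{(k)}(\tilde x^{(k,i)})+\beta\lambda\,h_\gamma^{(k,i)}(\tilde y^{(k,i)}). \tag{7}
$$
* STEP 4. Set $x^{(k+1)}=\tilde x^{(k,I_k)}$ if $f(\tilde x^{(k,I_k)})\le f(\tilde y^{(k,0)})$, and $x^{(k+1)}=\tilde y^{(k,0)}$ otherwise.

In [1], condition (7) is written for $f_0+\ell^{(k)}$, which differs from $g^{(k)}$ by a constant. All the points generated lie in the convex set $\operatorname{dom}(\chi)$.

### 3.3. Convergence analysis

**Assumption 2.** There are positive constants $I_{\max},\alpha_{\min},\alpha_{\max},\mu$ such that, for all $k$ and $i$,

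$$
1\le I_k\le I_{\max},\qquad\alpha_{\min}\le\alpha_{k,i}\le\alpha_{\max},\qquad\tfrac1\mu\mathcal I_n\preceq D_{k,i}\preceq\mu\mathcal I_n .
$$

We begin with a single inner iteration.

**Lemma 1.** *Under assumptions 1 and 2, the linesearch terminates, and there are $a,c>0$ such that, for all $k$ and $i$,*

$$
\|d^{(k,i)}\|^2\le c\,\Delta_{k,i},\qquad g^{(k)}(\tilde x^{(k,i+1)})\le g^{(k)}(\tilde x^{(k,i)})-a\,\Delta_{k,i}. \tag{8}
$$

**Proof.** We drop the indices and write $x=\tilde x^{(k,i)}$, $y=\tilde y^{(k,i)}$. With $\eta=2/(2+\tau)$, condition (6) gives

$$
h_\gamma(y)\le h(y)\le-\eta\Delta\le0 .
$$

By the convexity of $\ell$,

$$
-\Delta\le h\big(x+\tfrac12d\big)\le\tfrac12h(y)-\frac{\|d\|_D^2}{8\alpha}\le-\frac{\|d\|^2}{8\alpha_{\max}\mu}.
$$

This is the first inequality in (8), with $c=8\alpha_{\max}\mu$. In particular, $\|d\|^2\le-(c/\eta)h_\gamma(y)$. For $\lambda\in(0,1]$, inequality (4) and the convexity of $\ell$ now yield

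$$
g(x+\lambda d)-g(x)\le\lambda h_\gamma(y)+\frac L2\lambda^2\|d\|^2\le\lambda\Big(1-\frac{Lc\lambda}{2\eta}\Big)h_\gamma(y).
$$

Thus (7) holds whenever $\lambda\le\bar\lambda:=2\eta(1-\beta)/(Lc)$, and the linesearch stops with $\lambda_{k,i}\ge\min\{1,\delta\bar\lambda\}$. The second inequality in (8) follows from (7), with $a=\beta\eta\min\{1,\delta\bar\lambda\}$. $\square$

The next lemma contains everything that we will use about the algorithm.

**Lemma 2.** *Under assumptions 1 and 2, the sequence $\{f(x^{(k)})\}_{k\in\mathbb N}$ is nonincreasing. Moreover, setting $s_k=\sqrt{f(x^{(k)})-f(x^{(k+1)})}$, there is $M\ge1$ such that, for all $k$,*

$$
\|x^{(k+1)}-x^{(k)}\|\le Ms_k, \tag{9}
$$

$$
f(x^{(k)})\le f(z)+M\|z-x^{(k)}\|^2+Ms_k^2\qquad\forall z\in\mathbb R^n. \tag{10}
$$

**Proof.** From STEP 4, $f\le g^{(k)}$ and (8), we get

$$
f(x^{(k+1)})\le f(\tilde x^{(k,I_k)})\le g^{(k)}(\tilde x^{(k,I_k)})\le f(x^{(k)})-a\sum_{i=0}^{I_k-1}\Delta_{k,i}.
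$$

Hence the function values are nonincreasing and $\Delta_{k,i}\le s_k^2/a$ for every $i$. Whichever point is selected at STEP 4,

$$
\|x^{(k+1)}-x^{(k)}\|\le\sum_{i=0}^{I_k-1}\|d^{(k,i)}\|\le I_{\max}\sqrt{c/a}\;s_k .
$$

We turn to (10). The iterates lie in the compact set $K=\{z:f(z)\le f(x^{(0)})\}$, and (10) is trivial for $z\notin K$. Let $z\in K$. Each $\psi_j$ is Lipschitz continuous on $K$. Each $\phi_j'$ is Lipschitz continuous on the convex hull of $\psi_j(K)$, which is a compact subinterval of $\psi_j(\mathbb R^n)$. Applying (4) to each term of (5), we find $M_1$, independent of $k$ and $z$, such that

$$
f(z)\ge g^{(k)}(z)-M_1\|z-x^{(k)}\|^2 .
$$

Applying (4) to $f_0$, and setting $M_2=L/2+\mu/(2\alpha_{\min})$, we also obtain

$$
g^{(k)}(z)\ge f(x^{(k)})+h^{(k,0)}(z)-M_2\|z-x^{(k)}\|^2 .
$$

Since $h^{(k,0)}(z)\ge-\Delta_{k,0}\ge-s_k^2/a$, both claims hold with $M=\max\{1,\ I_{\max}\sqrt{c/a},\ 1/a,\ M_1+M_2\}$. $\square$

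Consider now the function

$$
F(z,\sigma)=f(z)+\tfrac12\sigma^2,\qquad(z,\sigma)\in\mathbb R^n\times\mathbb R .
$$

Close to each iterate, we construct a point where $F$ has a small subgradient and takes exactly the value $f(x^{(k)})$.

**Lemma 3.** *Under assumptions 1 and 2, for every $k$ there is $w^{(k)}\in\mathbb R^n\times\mathbb R$ such that*

$$
F(w^{(k)})=f(x^{(k)}),\qquad\|w^{(k)}-(x^{(k)},0)\|\le5Ms_k,\qquad\operatorname{dist}(0,\partial F(w^{(k)}))\le5Ms_k .
$$

**Proof.** Let $z^{(k)}$ minimize the lower semicontinuous, coercive function $f+2M\|\cdot-x^{(k)}\|^2$. By minimality and (10),

$$
f(z^{(k)})+2M\|z^{(k)}-x^{(k)}\|^2\le f(x^{(k)})\le f(z^{(k)})+M\|z^{(k)}-x^{(k)}\|^2+Ms_k^2 .
$$

It follows that

$$
\|z^{(k)}-x^{(k)}\|\le s_k,\qquad0\le f(x^{(k)})-f(z^{(k)})\le2Ms_k^2. \tag{11}
$$

Set $\sigma_k=\sqrt{2(f(x^{(k)})-f(z^{(k)}))}$ and $w^{(k)}=(z^{(k)},\sigma_k)$, so that $F(w^{(k)})=f(x^{(k)})$. The point $w^{(k)}$ minimizes the separable function $F(z,\sigma)+2M\|z-x^{(k)}\|^2-\sigma_k\sigma$. Hence (3) gives

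$$
\big(4M(x^{(k)}-z^{(k)}),\,\sigma_k\big)\in\partial F(w^{(k)}).
$$

Both bounds now follow from $\|z^{(k)}-x^{(k)}\|\le s_k$, $\sigma_k^2\le4Ms_k^2$ and $M\ge1$. $\square$

The last hypothesis is the same as in [1].

**Assumption 3.** $F$ is a KL function.

**Theorem 1.** *Under assumptions 1–3, the sequence generated by algorithm 1 satisfies*

$$
\sum_{k=0}^\infty\|x^{(k+1)}-x^{(k)}\|<\infty
$$

*and converges to a stationary point of $f$.*

**Proof.** By lemma 2 and the coercivity of $f$, the iterates have a limit point $x^*$, the values $f(x^{(k)})$ decrease to a finite limit $f^*$, and $s_k\to0$. Lower semicontinuity and (10), along a subsequence converging to $x^*$, give

$$
f(x^*)\le f^*\le f(z)+M\|z-x^*\|^2\qquad\forall z\in\mathbb R^n .
$$

Taking $z=x^*$ shows that $f(x^*)=f^*$. Moreover, $x^*$ minimizes $f(z)+M\|z-x^*\|^2$ and $(x^*,0)$ minimizes $F(z,\sigma)+M\|z-x^*\|^2$. By (3), $0\in\partial f(x^*)$ and $0\in\partial F(x^*,0)$.

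Let $\nu,U,\xi$ be given by the KL inequality for $F$ at $(x^*,0)$, and let $U$ contain the ball of radius $2\rho>0$ centred at this point. Put $r_k=f(x^{(k)})-f^*\ge0$, and fix $k_0$ such that $r_k<\nu$ and $5Ms_k<\rho$ for all $k\ge k_0$. We claim that, if $k\ge k_0$ and $\|x^{(k)}-x^*\|<\rho$, then

$$
\|x^{(k+1)}-x^{(k)}\|\le5M^2\big(\xi(r_k)-\xi(r_{k+1})\big). \tag{12}
$$

If $s_k=0$, both sides vanish. Otherwise $r_k>0$, and lemma 3 shows that $w^{(k)}\in U$ and $F(w^{(k)})-F(x^*,0)=r_k$. Then (2) yields

$$
5Ms_k\,\xi'(r_k)\ge1. \tag{13}
$$

Since $\xi$ is concave and $r_k-r_{k+1}=s_k^2$, we deduce

$$
\xi(r_k)-\xi(r_{k+1})\ge\xi'(r_k)\,s_k^2\ge\frac{s_k}{5M},
$$

and (12) follows from (9).

For $k\ge k_0$, let $V_k=\|x^{(k)}-x^*\|+5M^2\xi(r_k)$. If $V_k<\rho$, then (12) holds, and the triangle inequality gives $V_{k+1}\le V_k$. Since a subsequence of $\{V_k\}$ tends to zero, there is $m\ge k_0$ with $V_m<\rho$. By induction, (12) holds for all $k\ge m$, and summing it we obtain

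$$
\sum_{k=m}^\infty\|x^{(k+1)}-x^{(k)}\|\le5M^2\xi(r_m)<\infty .
$$

The sequence is therefore convergent, and its limit is the stationary point $x^*$. $\square$

**Remark 1.** STEP 4 enters only in lemma 2, through the facts that $x^{(k+1)}\in\{\tilde x^{(k,I_k)},\tilde y^{(k,0)}\}$ and $f(x^{(k+1)})\le f(\tilde x^{(k,I_k)})$. Theorem 1 thus remains true if one always sets $x^{(k+1)}=\tilde x^{(k,I_k)}$.

**Remark 2.** Assumption 3 can be replaced by the requirement that $f$ be a KL function. This follows from [12, proposition 2.1], and it can also be seen directly. Let $\xi$ be given by the KL inequality for $f$ at $x^*$, and note that $\operatorname{dist}(0,\partial f(z^{(k)}))\le4Ms_k$ by (3) and (11). In the derivation of (13), distinguish two cases.

* If $f(z^{(k)})-f^*\ge r_k/2$, then (2) at $z^{(k)}$ and the monotonicity of $\xi'$ give $4Ms_k\,\xi'(r_k/2)\ge1$.
* Otherwise, (11) gives $r_k\le4Ms_k^2$.

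In both cases $s_k\,\zeta'(r_k)\ge1$, where $\zeta(t)=8M\xi(t/2)+4\sqrt{Mt}$. The rest of the proof applies with $\zeta$ in place of $5M\xi$.

## 4. Conclusions

We have derived the convergence theorem for IR-VMILA from inequalities (9) and (10). Once these are established, the argument uses only that $f$ is proper, lower semicontinuous and coercive, together with the KL property. It therefore applies to any descent method satisfying (9) and (10) for such a function. For other inexact methods, it may be easier to check these two inequalities than to estimate subgradients along the iterates.
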